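# The Exact Range of Gaussian Finite-Difference Gradient Estimates over Deformed Sensor Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A robot team can seek the source of a signal by combining its readings with Gaussian radial basis function weights, recomputed whenever the formation deforms. We determine exactly how much the resulting gradient estimate can depend on the formation, in dimension $d\ge2$ and with an unrestricted number of sensors. Fix a real-analytic field $h$ and the kernel $e^{-\delta^2|x-x'|^2}$. If $h$ lies in the native space of the kernel, the limits of the mean estimate over formations shrinking to a point $m$ fill the ball with center $\nabla h(m)/2$ and radius $\delta\sqrt{(\|h\|^2-h(m)^2)/2}$. Otherwise they fill $\mathbb R^d$. Keeping some sensors in prescribed positions replaces the ball by an explicit ellipsoid and leaves the second case unchanged. A continuous field has bounded estimates over all formations if and only if it is native. For smooth fields satisfying an explicit nondegeneracy condition, switching among finitely many formation shapes drives the projected stochastic ascent to any prescribed point of a compact convex region. The formations are tight clusters near algebraic hypersurfaces.*

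## 1 Introduction

A group of robots that sample a signal at several places can infer which way the signal increases. This lets the group search for a leak, a fire, or a transmitter without knowing how the signal propagates [2]. Obstacles and actuation errors change the shape of the group, so it matters how strongly the inferred direction depends on that shape.

Atanasov, Le Ny, and Pappas [1] handle deformations by recomputing finite-difference (FD) weights from Gaussian radial basis functions (RBFs) at each step. Their only geometric requirement is that the formation not be flat. Their Theorem 1 asserts convergence to a small neighborhood of a local maximum. The size of this neighborhood depends on a bound on the FD bias, which is not estimated. The general theory of biased gradient search [3] also takes such a bound as an input. In this paper, we find the best bias bound that holds regardless of the formation.

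The estimate in [1] is the gradient of a Gaussian interpolant, so the closest results come from approximation theory. For functions in the native space of the kernel, errors are bounded by the hypercircle and power-function inequalities [4, 5, 6]. These are sharp when the nodes are fixed and the function is chosen adversarially. Karvonen and Suzuki [7] observe that this worst-case error need not tend to zero for arbitrary nodes when $d\ge2$. Here the roles are reversed: the function is fixed and only the nodes vary.

Outside the native space, Yarotsky [8] proved that univariate Gaussian interpolants converge geometrically for *every* sequence of distinct nodes in a segment, provided the function is analytic in a large enough complex neighborhood. Nearby singularities can cause a Runge phenomenon [9]. In several variables, Schaback [10] identified the flat limit of Gaussian interpolation on a node set of fixed shape. Sharp inverse theorems, which deduce regularity from the behavior of interpolants, are available for finitely smooth kernels [11]. For any kernel, it is classical that a function is native exactly when the *native norms* of all its interpolants are bounded [4]. To our knowledge, the range of the gradient estimate for a fixed function has not been determined.

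**Contributions**: For every real-analytic field in dimension $d\ge2$, we compute the *exact set* of limiting gradient estimates, both for free formations (Thm. 1) and for formations containing prescribed sensors (Thm. 3). In particular, the hypercircle bound is approached *for each individual native field* by moving the sensors alone. We show that among continuous fields a formation-independent bias bound exists *exactly on the native space* (Thm. 2). We also show that, apart from explicit degenerate cases, the hypotheses of [1, Thm. 1] allow the projected ascent on a smooth field to converge to any prescribed point (Thm. 4). Our formations are tightly clustered and may contain many sensors. The results do not apply to teams constrained to keep a fixed minimum separation.

Sec. 2 states the problem and Sec. 3 gives the answer. Sec. 4 constructs the formations. Sec. 5 treats the stochastic ascent, and Sec. 6 specializes the results to two signal models. The longer proofs are in the appendices.

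## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be open and connected, with $d\ge2$. Let $h:\mathcal X\to\mathbb R$ be the mean signal, and write $g=\nabla h$ when the gradient exists. A *formation* is a finite set $X=\{x_1,\dots,x_n\}\subset\mathcal X$ that is not contained in an affine hyperplane. Let $m$ be its centroid. For a fixed shape parameter $\delta>0$, the weights of [1] are $W(X)=R^T\Phi^{-1}$, where
$$\Phi_{ij}=e^{-\delta^2|x_i-x_j|^2},\qquad \mathrm{row}_i(R)=2\delta^2e^{-\delta^2|x_i-m|^2}(x_i-m)^T .$$
The measurement noise has mean zero, so the mean gradient estimate is
$$\hat g(X)=W(X)\,(h(x_1),\dots,h(x_n))^T=\nabla s_Xh(m).\tag{1}$$
Here $s_Xh$ is the combination of the Gaussians centered on $X$ that interpolates $h$ on $X$.

The *native space* $\mathcal H$ is the reproducing kernel Hilbert space of $e^{-\delta^2|x-x'|^2}$ on $\mathbb R^d$. The function $s_Xh$ is the interpolant of least norm in $\mathcal H$. We call $h$ *native* if it is the restriction of an element of $\mathcal H$. That element is unique, and we denote its norm by $\|h\|$.

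We allow part of the team to hold prescribed positions. An *anchor set* at $m$ is a finite set $A\subset\mathcal X\setminus\{m\}$ that is empty or has centroid $m$. A vector $v$ is *attainable* if, for every $r>0$, there is a nonempty finite set $Y$, with centroid $m$ and within distance $r$ of $m$, such that $A\cup Y$ is a formation and $|\hat g(A\cup Y)-v|<r$. The attainable vectors form a closed set $\mathcal G(m,A)$.

**Problem (Range of the Gradient Estimate).** *Given $h$, $m$, and $A$, determine $\mathcal G(m,A)$.*

## 3 Attainable Gradient Estimates

### 3.1 Free Formations

For $h\in C^\infty(\mathcal X)$, put $H(x)=e^{\delta^2|x|^2}h(m+x)$ and define
$$\|h\|_m^2=\sum_{\alpha\in\mathbb N_0^d}\frac{(\partial^\alpha H(0))^2}{(2\delta^2)^{|\alpha|}\alpha!},\qquad \varrho(m)=\frac{\delta}{\sqrt2}\sqrt{\|h\|_m^2-h(m)^2}\in[0,\infty].$$
If $h$ is native, then $\|h\|_m=\|h\|$ for every $m$ [15]. A real-analytic field is native exactly when $\|h\|_m<\infty$.

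**Theorem 1.** *If $h\in C^\infty(\mathcal X)$, then*
$$\mathcal G(m,\emptyset)\supseteq\{v:\ |v-g(m)/2|\le\varrho(m)\}.$$
*Equality holds if $h$ is real-analytic.*

For an analytic field, the worst limiting bias is therefore exactly $\varrho(m)+|g(m)|/2$, even though the formations shrink to a point. Thm. 1 also identifies the fields that admit any formation-independent bound (Appendix C).

**Theorem 2.** *Let $h$ be continuous on $\mathcal X$. Then $\sup_X|\hat g(X)|$, taken over all formations in $\mathcal X$, is finite if and only if $h$ is native.*

### 3.2 Anchored Formations

One might hope that a well-spread subteam protects the estimate. The next theorem gives the exact amount of protection. Let $A_m=A\cup\{m\}$ and $\Sigma=2\delta^2I-R^T\Phi^{-1}R$, where $R$ and $\Phi$ are computed for $A_m$.

**Theorem 3.** *Let $h$ be real-analytic on $\mathcal X$ and let $A$ be an anchor set at $m$. If $h$ is native and $s=s_{A_m}h$, then*
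$$\mathcal G(m,A)=\Big\{\frac{g(m)+\nabla s(m)}2+\frac{\|h-s\|}2\,\Sigma^{1/2}u:\ |u|\le1\Big\}.\tag{2}$$
*If $h$ is not native, then $\mathcal G(m,A)=\mathbb R^d$.*

For $A=\emptyset$ we have $\nabla s(m)=0$, $\Sigma=2\delta^2I$, and $\|h-s\|^2=\|h\|^2-h(m)^2$. In that case (2) is the ball of Thm. 1.

## 4 Construction of the Formations

Throughout this section, we assume that either $h$ is real-analytic, or $h\in C^\infty$ and $A=\emptyset$.

### 4.1 Preliminaries on the Fock Space

Translate and rescale so that $m=0$ and $2\delta^2=1$, and write $g=g(0)$. Let $\mathcal F$ be the real Hilbert space with orthonormal basis $e_\alpha=x^\alpha/\sqrt{\alpha!}$. Its elements $f=\sum f_\alpha e_\alpha$ are entire functions, and its norm is rotation invariant.

Multiplication by $e^{|x|^2/2}$ is an isometry from $\mathcal H$ onto $\mathcal F$ [15], and it preserves values and gradients at $0$. Hence $\hat g(X)=\nabla S(0)$, where $S$ is the element of least norm in $\mathcal F$ that equals $H$ on $X$.

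Even when $H\notin\mathcal F$, we write $H_\alpha=\partial^\alpha H(0)/\sqrt{\alpha!}$. We set $\langle H,f\rangle=\sum H_\alpha f_\alpha$ whenever the sum converges absolutely. Note that $\sum H_\alpha^2=\|h\|_m^2$.

### 4.2 Clusters on a Hypersurface

Fix a unit vector $\nu$ and let $\ell(x)=\nu\cdot x$, so that $\langle f,\ell\rangle=\partial_\nu f(0)$. Let $\mathcal P_\nu$ be the set of real polynomials $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi(0)=\nu$. Near $0$, the zero set of $\Psi\in\mathcal P_\nu$ is an analytic graph over $\nu^\perp$, parametrized by $\chi(t)=t+O(|t|^2)\nu$. For $N\ge2$, define
$$J_N(\Psi)=\{f\in\mathcal F:\ f|_A=0,\ \ f(\chi(t))=O(|t|^N)\}.$$
Let $Q$ be the orthogonal projection onto $J_N(\Psi)$. Let $G\in\mathcal F$ have the same values on $A$ as $H$, and the same derivatives of order less than $N$ at $0$. Set
$$\Lambda_N(\Psi)=\langle G,Q\ell\rangle.\tag{3}$$
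Two choices of $G$ differ by an element of $J_N(\Psi)$ with zero gradient at $0$, so (3) does not depend on the choice. Let $\mathcal C$ be the closure of the set of all vectors $g-\Lambda_N(\Psi)\nu$ with $|\nu|=1$, $\Psi\in\mathcal P_\nu$, and $N\ge3$.

**Lemma 1.** *For $N\ge3$, the vector $g-\Lambda_N(\Psi)\nu$ is attainable using sets $Y$ of $\binom{N+d-2}{d-1}$ sensors. Hence $\mathcal C\subseteq\mathcal G(0,A)$.*

*Proof.* Let $\Theta\subset\nu^\perp$ be unisolvent for polynomials of degree less than $N$. Put $Y_\varepsilon=\chi(\varepsilon\Theta)-c_\varepsilon$, where $c_\varepsilon=O(\varepsilon)$ is the centroid of $\chi(\varepsilon\Theta)$.

Prescribing a function $f$ on $Y_\varepsilon$ is equivalent to prescribing the coefficients of the polynomial of degree less than $N$ that interpolates $f(\chi(t)-c_\varepsilon)$ on $\varepsilon\Theta$. By Taylor's formula, these coefficients differ from the Taylor coefficients of $f\circ\chi$ by $O(\varepsilon)$ times the $C^N$ norm of $f$ near $0$. They therefore converge as functionals on $\mathcal F$, and their values on $H$ converge.

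The limiting functionals and the evaluations on $A$ are linearly independent, so their Gram matrix is invertible. The least-norm interpolants thus converge in $\mathcal F$ to $G-QG$. Since $QG\in J_N(\Psi)$, its gradient at $0$ is parallel to $\nu$ and equals $\langle QG,\ell\rangle\nu=\Lambda_N(\Psi)\nu$.

Finally, $Y_\varepsilon$ has at least $d+1$ points. An arbitrarily small perturbation that preserves its centroid makes it non-flat, and (1) is continuous in the positions of distinct nodes. ∎

### 4.3 Two Families of Hypersurfaces

Define
$$\Lambda^*(\nu)=\sup_{\Psi\in\mathcal P_\nu,\ N\ge3}\Lambda_N(\Psi),\qquad \lambda_j(\theta)=\frac{\langle H,(\theta\cdot x)^j\rangle}{\sqrt{j!}}=\sum_{|\alpha|=j}\sqrt{\frac{j!}{\alpha!}}\,H_\alpha\theta^\alpha .$$
Call a unit vector $\theta$ *tame* if $\sup_j1.01^{-j}|\lambda_j(\theta)|<\infty$. Bending a hyperplane by a single homogeneous term gives the following (Appendix A).

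**Lemma 2.** *(a) If $\Lambda$ is a real number with $0\le\Lambda\le\Lambda^*(\nu)$, then $g-\Lambda\nu\in\mathcal C$.*

*(b) If $\Lambda^*(\nu)<\infty$, then every unit vector $\theta\perp\nu$ is tame.*

Such hypersurfaces test $H$ one degree at a time. To reach the full norm, we need $Q\ell$ to approximate a multiple of an *arbitrary* polynomial $\psi$. Placing the sensors on $\{\psi=0\}$ does not achieve this, because every multiple of $\psi$ also vanishes there.

We use instead the zero set of $\psi\pm\eta e_\beta$, where $\eta$ is small and all entries of $\beta$ are large. The added term hardly changes the norm of $\psi$. However, it greatly increases the norm of the product with any nonconstant monomial. The projection then uses an almost constant multiplier. This is the main step of the paper (Appendix B).

**Lemma 3.** *Suppose the tame vectors contain a nonempty open subset of the sphere. Then, for every unit vector $\nu$ and every $\psi\in\mathcal P_\nu$ that vanishes on $A$,*
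$$\Lambda^*(\nu)\ge\langle H,\psi\rangle/\|\psi\|^2 .$$

### 4.4 Proof of Theorems 1 and 3

*Lower inclusions.* If $\Lambda^*(\nu)=\infty$ for a dense set of $\nu$, then $\mathcal C=\mathbb R^d$ by Lemma 2(a), and the lower inclusions hold. Otherwise $\Lambda^*$ is finite on a nonempty open set. The unit vectors orthogonal to some member of that set form an open set, and they are tame by Lemma 2(b). We may therefore assume that Lemma 3 applies.

Suppose first that $\sum H_\alpha^2=\infty$. Let $p_j=\sum_{2\le|\alpha|\le j}H_\alpha e_\alpha$, so that $\|p_j\|\to\infty$. The values of $p_j/\|p_j\|$ on $A$ are bounded. Hence, for any $\nu$, there are $r_j\in\mathcal P_\nu$ of bounded degree and bounded norm such that $\psi_j=r_j+p_j/\|p_j\|$ vanishes on $A$. The norms $\|\psi_j\|$ are bounded, while $\langle H,\psi_j\rangle=\|p_j\|+O(1)$. Thus $\Lambda^*(\nu)=\infty$ for all $\nu$, and $\mathcal C=\mathbb R^d$.

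Suppose next that $\sum H_\alpha^2<\infty$, and identify $H$ with its Taylor series in $\mathcal F$. Let $\mathcal F_0$ consist of the elements of $\mathcal F$ that vanish on $A\cup\{0\}$, and let
$$\mathcal E=\{g-\nabla f(0):\ f\in\mathcal F_0,\ \|f\|^2\le\langle H,f\rangle\}.$$
Let $H^\circ$ be the projection of $H$ onto $\mathcal F_0$. It corresponds to $h-s$, and the constraint on $f$ reads $\|f-H^\circ/2\|\le\|H^\circ\|/2$. The Gram matrix of the projections of the coordinate functions onto $\mathcal F_0$ is $\Sigma$. Hence $\mathcal E$ is the right side of (2).

Take $f$ as in the definition of $\mathcal E$, with $\nabla f(0)=\Lambda\nu$ and $\Lambda>0$. Polynomials are dense in every closed affine subspace of $\mathcal F$ of finite codimension. We can thus approximate $f/\Lambda$ by elements of $\mathcal P_\nu$ that vanish on $A$. Lemma 3 gives
$$\Lambda^*(\nu)\ge\Lambda\,\langle H,f\rangle/\|f\|^2\ge\Lambda .$$
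By Lemma 2(a), $g-\nabla f(0)\in\mathcal C$. Also $g\in\mathcal C$, by letting $\sigma\to\infty$ in (6) below. So $\mathcal E\subseteq\mathcal C$.

*Upper inclusion.* This is the classical hypercircle argument [5]. Let $h$ be native, and let $S_j$ be the least-norm interpolants on $A\cup Y_j$, where $Y_j$ shrinks to $0$. The residuals $f_j=H-S_j$ satisfy $\|f_j\|^2=\langle H,f_j\rangle$, so they are bounded. A subsequence converges weakly, and hence locally uniformly with all derivatives, to some $f$. Then $f\in\mathcal F_0$ and $\|f\|^2\le\langle H,f\rangle$. Every limit of $\nabla S_j(0)$ therefore lies in $\mathcal E$. ∎

## 5 Convergence Analysis

We now consider the stochastic ascent of [1], in the projected form suggested there to keep the iterates bounded. Let $\mathcal K\subset\mathcal X$ be compact and convex, and let $X_t$ be a formation with centroid $m_t$. The update is
$$m_{t+1}=\mathrm{proj}_{\mathcal K}\big(m_t+\gamma_tW(X_t)z_t\big).\tag{4}$$
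Given the past, the reading vector $z_t$ has mean $h|_{X_t}$ and uniformly bounded variance. The step-sizes are positive, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

The ball of Thm. 1 contains $0$ in its interior exactly when
$$\varrho(m)>|g(m)|/2.\tag{5}$$
Condition (5) fails only if the Taylor series of $h$ at $m$ is that of an affine function times $e^{-\delta^2|x-m|^2}$. When it holds, the estimate can point in any direction, which has the following consequence.

**Theorem 4.** *Let $h\in C^\infty(\mathcal X)$ satisfy (5) on $\mathcal K$, and let $r>0$. There are an integer $n$ and finitely many non-flat $n$-point sets $Y_i$, with centroid $0$ and radius less than $r$, with the following property. For every $a\in\mathcal K$ there is a rule $i(\cdot)$ such that (4), with $X_t=m_t+Y_{i(m_t)}$, converges almost surely to $a$ from every starting point in $\mathcal K$.*

*Proof.* Take $A=\emptyset$. We first show that the order of a cluster can be raised without changing its limit. Given $(\Psi,N)$, let $F=Q\ell$. Since $J_N(\Psi)$ contains all $e_\alpha$ with $|\alpha|\ge N$, the function $F$ is a polynomial of degree less than $N$. It is nonzero because $\Psi\in J_N(\Psi)$ and $\langle\Psi,\ell\rangle=1$. Moreover, $\Lambda_N(\Psi)=\langle H,F\rangle$ and $\Psi':=F/\|F\|^2\in\mathcal P_\nu$.

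For $N'\ge N$, each element of $J_{N'}(\Psi')$ is a polynomial multiple of $F$ plus $O(|x|^{N'})$. Hence $F\in J_{N'}(\Psi')\subseteq J_N(\Psi)$, and the projection of $\ell$ onto $J_{N'}(\Psi')$ is again $F$. Thus $\Lambda_{N'}(\Psi')=\Lambda_N(\Psi)$ for every field.

By (5) and Sec. 4.4, for each $m\in\mathcal K$ and each unit vector $e$, some cluster limit $g-\Lambda_N(\Psi)\nu$ has positive inner product with $e$. This limit is continuous in $m$. By compactness, finitely many clusters serve for all pairs $(m,e)$, and we raise them to a common order. The convergence in Lemma 1 is uniform over $\mathcal K$, because the error is controlled by a local $C^N$ norm of $h$. We obtain sets $Y_i$ of equal size, with $\mathcal K+Y_i\subset\mathcal X$, and a constant $c>0$ such that
$$\max_i\ e\cdot\hat g(m+Y_i)\ge c\qquad(m\in\mathcal K,\ |e|=1).$$

Let $i(m)$ be the first index that maximizes $(a-m)\cdot\hat g(m+Y_i)$. Only finitely many weight matrices occur, and the projection is nonexpansive. Therefore
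$$\mathbb E\big[|m_{t+1}-a|^2\mid\text{past}\big]\le|m_t-a|^2-2c\gamma_t|m_t-a|+C\gamma_t^2 .$$
By the Robbins–Siegmund theorem [16], almost surely $|m_t-a|$ converges and $\sum\gamma_t|m_t-a|<\infty$. Since $\sum\gamma_t=\infty$, the limit is zero. ∎

## 6 Applications

### 6.1 Gaussian Source

Suppose the signal matches the kernel, so that $h(x)=e^{-\delta^2|x-y|^2}$ and $\|h\|=1$. At distance $\Delta$ from the source, Thm. 1 gives the worst limiting bias
$$\frac{\delta}{\sqrt2}\sqrt{1-e^{-2\delta^2\Delta^2}}+\delta^2\Delta e^{-\delta^2\Delta^2}.$$
As $\Delta\to\infty$, this tends to $\delta/\sqrt2$ while the true gradient tends to zero. Condition (5) holds at every $m\ne y$.

### 6.2 RSS Model

In free space, the mean received signal strength (RSS) used in [1] is $h(x)=c_0-c_1\ln|x-y|$ on $\mathbb R^2\setminus\{y\}$, with $c_1>0$. This field is analytic and not native. By Thm. 3, every vector is attainable, even if a perfect circular formation is kept as the anchor set.

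For free formations we can also give the dependence on the team size. Let $\mathcal B_n$ be the limit, as $r\to0$, of the supremum of the bias over $n$-sensor formations with centroid $m$ and radius at most $r$. For fixed $m$ and $\delta$,
$$\ln\mathcal B_n=\tfrac12\,n\ln n+O(n).$$

For the lower bound, use the units of Sec. 4.1, and let $\theta$ point to the source at distance $\Delta$. Apply (6) with $\nu\perp\theta$, $N=n-1$, and $\sigma=\pm1$. Here $q_N=\ell$ and $a_N=|\lambda_N(\theta)|$, so $\mathcal B_n\ge|\lambda_N(\theta)|/2$. Multiplying the series of $e^{t^2/2}$ and $\ln(\Delta-t)$ gives
$$\lambda_N(\theta)\sim c_1e^{\Delta^2/2}\,\frac{\sqrt{N!}}{N\Delta^N}.$$

For the upper bound, use the Kergin polynomial of $H$. It has degree less than $n$, interpolates $H$ at the $n$ nodes, and tends to the Taylor polynomial $H_{<n}$ as the nodes tend to $0$ [17]. The least-norm property and Cauchy's estimates give $\mathcal B_n\le|g|+\|H_{<n}\|\le C^n\sqrt{n!}$.

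## 7 Conclusion

In two or more dimensions, recomputing Gaussian FD weights gives a formation-independent guarantee only for native fields. For each such field, the hypercircle bound is the best possible guarantee. A stronger convergence theorem must therefore restrict the number or placement of the sensors, or change the weights. Our construction does not bound the number of sensors needed to approach the boundary of (2). That rate remains open, as does the range of regularized or polynomially augmented weights.

## Appendix A: Proof of Lemma 2

For $N\ge2$, let $Q_N$ be the projection onto $J_N(\ell)$, and put $q_N=Q_N\ell$. Choose a polynomial $p$ with $p(0)=1$ and $p|_A=0$. Then $\ell p\in J_N(\ell)$ for all $N$, so $1/\|\ell p\|\le\|q_N\|\le1$. Write $\hat q=q_N/\|q_N\|$.

Let $V$ be the space of homogeneous polynomials of degree $N$ in the coordinates of $\nu^\perp$. For $\phi\in V$,
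$$f(t+\phi(t)\nu)=f(t)+\phi(t)\,\partial_\nu f(0)+O(|t|^{N+1}).$$
Hence $J_{N+1}(\ell-\phi)$ is the orthogonal complement in $J_N(\ell)$ of the vectors $Q_N(\xi+\langle\phi,\xi\rangle\ell)$, $\xi\in V$.

Let $\xi'$ be the component of $Q_N\xi$ orthogonal to $\hat q$, and let $V'=\{\xi':\xi\in V\}$. The map $\xi\mapsto\xi'$ is injective, because distinct derivatives at $0$ and the evaluations on $A$ are linearly independent. Given a unit vector $e\in V'$ and $\sigma\in\mathbb R$, we can choose $\phi$ so that
$$Q_N(\xi+\langle\phi,\xi\rangle\ell)=\xi'-\sigma\langle\xi',e\rangle\hat q\qquad(\xi\in V).$$
The orthogonal complement of these vectors in $V'\oplus\mathbb R\hat q$ is spanned by $\hat q+\sigma e$. The projection of $\ell$ onto $J_{N+1}(\ell-\phi)$ is therefore $\|q_N\|(\hat q+\sigma e)/(1+\sigma^2)$.

Let $G$ be admissible in (3) for order $N+1$, and put $b_N=\langle G,\hat q\rangle$. Let $a_N$ be the norm of the projection of $G$ onto $V'$, and choose $e$ with $\langle G,e\rangle=a_N$. Then
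$$\Lambda_{N+1}(\ell-\phi)=\|q_N\|\,\frac{b_N+\sigma a_N}{1+\sigma^2}.\tag{6}$$

(a) The functionals defining $J_{N+1}(\Psi)$ depend continuously on the coefficients of $\Psi$ and remain independent. So $\Lambda_{N+1}$ is continuous along segments of the convex set $\mathcal P_\nu$, and its range is an interval. Letting $\sigma\to\infty$ in (6) shows that the closure of this interval contains $0$. This holds for every $N\ge2$ and $\mathcal C$ is closed, which proves (a).

(b) If $\Lambda^*(\nu)<\infty$, then (6) with $\sigma=1$ gives $a_N\le C+|b_N|$. Put $L_N=\Lambda_N(\ell)=\|q_N\|b_N$ and $S_N=G-Q_NG$. Neither depends on the admissible choice of $G$. The range of the projection $Q_N-Q_{N+1}$ is $Q_NV\subseteq V'\oplus\mathbb R\hat q$. Hence
$$\|S_{N+1}-S_N\|\le\sqrt{a_N^2+b_N^2}\le C(1+|L_N|),$$
$$|L_N-L_{N+1}|=|\langle S_{N+1}-S_N,\ q_N-q_{N+1}\rangle|\le C(1+|L_N|)\,\|q_N-q_{N+1}\|.$$
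The projections $Q_N$ decrease, so $\|q_N-q_{N+1}\|\to0$. Thus $1+|L_N|\le e^{o(N)}$, and then $\|S_N\|\le e^{o(N)}$. The restrictions of $S_{N+1}$ and $H$ to $\nu^\perp$ have the same Taylor coefficients up to degree $N$. For a unit vector $\theta\perp\nu$, this gives $|\lambda_N(\theta)|\le\|S_{N+1}\|\le e^{o(N)}$. ∎

## Appendix B: Proof of Lemma 3

We split $\ell$ into a multiple of a polynomial $\Psi$ and a part orthogonal to all multiples of $\Psi$. This is the Fischer decomposition studied by Newman and Shapiro [12]. Step 5 is a quantitative form, for our setting, of Malgrange's approximation by polynomial solutions [13]. We prove what we need of both, using two published theorems.

**Bertini's theorem [18].** *Suppose complex polynomials $p_0,\dots,p_k$ have no common factor and the rational map $[p_0:\dots:p_k]$ has image of dimension at least two. Then $\sum c_ip_i$ is irreducible for all $c$ in a nonempty Zariski-open set.*

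**Sadullaev's theorem [14].** *Let $Z\subset\mathbb C^d$ be an irreducible algebraic set. Let $E,E'$ be compact subsets of its regular part, where $E$ has nonempty interior in $Z$. Then there is $C$ such that $\max_{E'}|p|\le C^{\deg p}\max_E|p|$ for every polynomial $p$.*

**Step 1: A bound on the coefficients of $H$.** By Baire's theorem, $|\lambda_j(\theta)|\le C\,1.01^j$ holds uniformly on some open subset of the sphere. Rotate so that this subset contains $(1,0,\dots,0)$. By homogeneity, $|\lambda_j(1,t)|\le C\,1.02^j$ for $t$ in a small real cube about $0$.

Apply Bernstein's bound for polynomials on ellipses in each variable. It gives $|\lambda_j(1,t)|\le C\,1.1^j$ on a small complex polydisc that does not depend on $j$. Cauchy's estimates and $j!/\alpha!\ge1$ now give a constant $w\ge1.1$ with
$$|H_\alpha|\le C\,1.1^{\alpha_1}w^{|\alpha|-\alpha_1}.\tag{7}$$

**Step 2: Multiplication operators.** Fix $\eta>0$ and $D\ge\max(\deg\psi,|A|+3)$. Let $\beta=(M,K,\dots,K)$ with $M\ge K\ge4D$. In Steps 2–4, constants $C,c$ are independent of $K$ and $M$, and constants $C_K$ are independent of $M$. Put
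$$\mu_\alpha=\prod_i\binom{\alpha_i+\beta_i}{\beta_i}^{1/2},\qquad\kappa_\alpha=\frac{(1+|\alpha|)^D}{\mu_\alpha}.$$
For $\alpha\ne0$,
$$\mu_\alpha^2\ge\prod_{j=1}^K\Big(1+\frac{|\alpha|}j\Big)\ge cK(1+|\alpha|)^{4D}.$$
Here the factors with $j\le4D$ are at least $(1+|\alpha|)/j$, and the others are at least $1+1/j$. If $\alpha_1\ge M-D$, we also have $\mu_\alpha^2\ge\binom{2M-D}M\ge c\,3.9^M$. Since $3.9^{1/4}>1.4$, the first bound and the geometric mean of the two bounds give
$$\kappa_\alpha\le CK^{-1/2}\quad(\alpha\ne0),\qquad\kappa_\alpha\le C\,1.4^{-M}\quad(\alpha_1\ge M-D).\tag{8}$$

For a polynomial $p$ of degree at most $D$, define matrices $B_p$ and $U$ by
$$B_pe_\alpha=p\,e_\alpha/\mu_\alpha,\qquad Ue_\alpha=e_\beta e_\alpha/\mu_\alpha=e_{\alpha+\beta}.$$
Then $U^TU=I$. The nonzero entries of $B_p$ are in positions $(\alpha+\zeta,\alpha)$ with $|\zeta|\le D$, and they satisfy
$$|(B_p)_{\alpha+\zeta,\alpha}|=\frac{|p_\zeta|}{\mu_\alpha}\binom{\alpha+\zeta}{\zeta}^{1/2}\le\frac{\|p\|\,\kappa_\alpha}{1+|\alpha|}.\tag{9}$$

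We use the norm $\|v\|_\omega=\sum\omega_\alpha|v_\alpha|$, where
$$\omega_\alpha=1.1^{\alpha_1}w^{|\alpha|-\alpha_1}(|\alpha|!)^{1/|\beta|}.$$
The induced operator norm is the supremum of the weighted column sums. The weights increase in each coordinate and, for $|\zeta|\le D$, satisfy
$$\omega_{\alpha+\zeta}\le C(1+|\alpha|)\,\omega_\alpha,\qquad\omega_{\alpha+\beta}\le C_K1.1^M|\alpha+\beta|\,\omega_\alpha.\tag{10}$$

Write $B_p=p\,e_0^T+B_p'$, where $B'_pe_0=0$. The first term and its transpose have norm at most $C\|p\|$. Each row and column of $B_p$ has at most $C$ nonzero entries, so (8)–(10) give
$$\|B_p'\|_\omega+\|B_p'^T\|_\omega\le CK^{-1/2}\|p\|.\tag{11}$$

A nonzero entry of $U^TB_p$ lies in a position $(\alpha+\zeta-\beta,\alpha)$, which forces $\alpha_1\ge M-D$. Its weighted size is at most $C\|p\|\kappa_\alpha$. A nonzero entry of $B_p^TU$ lies in a position $(\alpha',\alpha)$ with $\alpha'+\zeta=\alpha+\beta$, which forces $\alpha'_1\ge M-D$. Its weighted size is at most $C_K1.1^M\|p\|\kappa_{\alpha'}$. Since $1.1/1.4<0.8$,
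$$\|U^TB_p\|_\omega+\|B_p^TU\|_\omega\le C_K\,0.8^M\|p\|.\tag{12}$$

**Step 3: The decomposition of $\ell$.** Let $s=\pm\eta$. Let $\tilde\psi\in\mathcal P_\nu$ have degree at most $D$ and satisfy $\|\tilde\psi-\psi\|\le2^{-M}$. Put
$$\Psi=\tilde\psi+se_\beta,\qquad T=(B_{\tilde\psi}+sU)^T(B_{\tilde\psi}+sU),\qquad T_0=\eta^2I+B_\psi^TB_\psi .$$
By (11), $T_0$ is within $CK^{-1/2}$ of the diagonal matrix $\eta^2I+\|\psi\|^2e_0e_0^T$, whose inverse has norm at most $\eta^{-2}$. By (11) and (12), $\|T-T_0\|_\omega\le C_K0.8^M$. For large $K$, and then large $M$, both matrices are invertible by Neumann series. The vectors $v^0=T_0^{-1}e_0$ and $v=T^{-1}e_0$ satisfy
$$\Big\|v^0-\frac{e_0}{\|\psi\|^2+\eta^2}\Big\|_\omega\le CK^{-1/2},\qquad\|v-v^0\|_\omega\le C_K0.8^M.\tag{13}$$

Define
$$F=(B_{\tilde\psi}+sU)v=\Psi\sum_\alpha\frac{v_\alpha}{\mu_\alpha}e_\alpha,\qquad u=\ell-F.$$
The function $F$ vanishes wherever $\Psi$ does. Since $\|v\|_\omega<\infty$, with $\vartheta=1/(2|\beta|)$ we have
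$$|F_\alpha|+|u_\alpha|\le C_\Psi\,(|\alpha|!)^{-\vartheta}.\tag{14}$$
Moreover, $\langle F,\Psi e_\alpha\rangle=\mu_\alpha(Tv)_\alpha$ equals $1$ for $\alpha=0$ and $0$ otherwise. The same is true of $\langle\ell,\Psi e_\alpha\rangle$. Hence
$$\langle u,\Psi p\rangle=0\quad\text{for every polynomial }p.\tag{15}$$

By (7), $|\langle H,f\rangle|\le C\|f\|_\omega$ and $|\langle H,Uf\rangle|\le C_K1.1^M\|f\|_\omega$. Together with (11) and (13), this gives
$$\Big|\langle H,F\rangle-\frac{\langle H,\psi\rangle}{\|\psi\|^2+\eta^2}-s\langle H,Uv^0\rangle\Big|\le CK^{-1/2}+C_K0.88^M .$$
The vector $v^0$ depends neither on the sign of $s$ nor on $\tilde\psi$. We choose the sign so that $s\langle H,Uv^0\rangle\ge0$. Given $\varepsilon>0$, for large $K$, then all large $M$, and every admissible $\tilde\psi$, we obtain
$$\langle H,F\rangle\ge\frac{\langle H,\psi\rangle}{\|\psi\|^2+\eta^2}-\varepsilon.\tag{16}$$

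**Step 4: The choice of $\tilde\psi$.** We arrange that $\Psi$ vanishes on $A$ and is irreducible over $\mathbb C$. For $y\in A$, fix a polynomial $P_y$ of degree less than $|A|$ that equals $1$ at $y$ and $0$ on the rest of $A$. Then
$$\Psi_0=\psi+se_\beta-s\sum_{y\in A}e_\beta(y)\,\frac{|x|^2}{|y|^2}P_y$$
vanishes on $A$. Since $|e_\beta(y)|\le C_K^M/\sqrt{M!}$, the last term has norm less than $2^{-M-1}$ for large $M$.

Let $\mathcal L$ be the space of polynomials of degree at most $D$ that vanish on $A$ and vanish to second order at $0$. It contains the coprime polynomials $p_i=x_i^2\prod_{y\in A}(x_i-y_i)$ for $i=1,2$. It also contains $x_1p_1,\dots,x_dp_1$. Since $d\ge2$, Bertini's theorem applies to the span of $\Psi_0$ and $\mathcal L$. A real ball is Zariski dense, so $\Psi_0+p$ is irreducible for some real $p\in\mathcal L$ with $\|p\|<2^{-M-1}$.

We take $\Psi=\Psi_0+p$, which has the form required in Step 3. From now on $\Psi$ is fixed, and constants may depend on it.

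**Step 5: Replacing the hypersurface by a cluster.** Let $Q_N$ now denote the projection onto $J_N(\Psi)$. We claim that
$$\|Q_Nu\|^{1/N}\to0.\tag{17}$$

Let $Z$ be the complex zero set of $\Psi$. Choose $\rho>0$ so that $\chi$ extends holomorphically past the complex ball $|t|\le2\rho$ and maps it to regular points of $Z$ in the unit ball. Let $E_1$ and $E_2$ be the images of $|t|\le\rho$ and $|t|\le2\rho$. Let $C_1\ge1$ be Sadullaev's constant for this pair. Fix an integer $k_0$ with $2^{k_0}\ge2C_1$. For $N\ge k_0$, put $k=\lfloor N/k_0\rfloor$, so that $2^{-N}C_1^k\le1/2$.

Take $f\in J_N(\Psi)$ with $\|f\|\le1$, and let $p$ be its Taylor polynomial of degree $k$. By Cauchy–Schwarz, $|f-p|\le\tau:=(k!)^{-1/2}$ on the complex unit ball. By the Schwarz lemma, $\max_{E_1}|f|\le2^{-N}\max_{E_2}|f|$. Therefore
$$\max_{E_1}|p|\le2\tau+2^{-N}C_1^k\max_{E_1}|p|,\qquad\text{so}\qquad\max_{E_1}|p|\le4\tau.$$

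Temporarily rotate the coordinates so that $\Psi$ contains the monomial $x_d^{\deg\Psi}$. Division in $x_d$ gives $p=\Psi\tilde p+r$. The remainder $r$ has total degree at most $k$, and degree less than $\deg\Psi$ in $x_d$. Fix a closed polydisc in the other variables on which the discriminant of $\Psi$ has no zeros. On the part of $Z$ above this polydisc, Sadullaev's theorem gives $|r|=|p|\le C^k\tau$.

Lagrange interpolation at the roots in $x_d$ then bounds the coefficient of each power of $x_d$ in $r$ by $C^k\tau$ on the polydisc. Cauchy's estimates, re-expansion about $0$, and undoing the rotation each cost a factor of at most $C^k$. So every monomial coefficient of $r$ is at most $C^k\tau$ in absolute value. By (14) and (15),
$$|\langle f,u\rangle|\le|\langle r,u\rangle|+|\langle f-p,u\rangle|\le C^k\tau\sum_{|\alpha|\le k}\sqrt{\alpha!}\,|u_\alpha|+\Big(\sum_{|\alpha|>k}u_\alpha^2\Big)^{1/2}\le C^k(k!)^{-\vartheta}.$$
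Taking the supremum over $f$ proves (17).

**Step 6: Conclusion.** Let $H_{<N}$ be the Taylor polynomial of $H$ of degree $N-1$. In (3), take
$$G_N=H_{<N}+\sum_{y\in A}(H-H_{<N})(y)\,\frac{(y\cdot x)^N}{|y|^{2N}}\,P_y .$$
If $A\ne\emptyset$, then $h$ is analytic. By (7), the Taylor series of $H$ is then entire, equals $H$ on $\mathcal X$, and satisfies $|(H-H_{<N})(y)|\le C^N/\sqrt{N!}$. Also $\|(y\cdot x)^NP_y\|\le C^N\sqrt{N!}$. In all cases, therefore, both $H_{<N}$ and $G_N-H_{<N}$ have norm at most $C^N$.

The difference $G_N-H_{<N}$ has only terms of degree at least $N$, so (14) gives $\langle G_N,F\rangle\to\langle H,F\rangle$. Since $F\in J_N(\Psi)$, we have $Q_N\ell=F+Q_Nu$. By (17),
$$\Lambda_N(\Psi)=\langle G_N,F\rangle+\langle G_N,Q_Nu\rangle\longrightarrow\langle H,F\rangle .$$
Thus $\Lambda^*(\nu)$ is at least the right side of (16). Letting $\varepsilon\to0$ and $\eta\to0$ proves the lemma. ∎

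## Appendix C: Proof of Theorem 2

If $h$ is native, then $|\hat g(X)|\le\sqrt2\,\delta\|s_Xh\|\le\sqrt2\,\delta\|h\|$.

Conversely, suppose $|\hat g(X)|\le C_0$ for all formations. Let $\mathcal U$ be an open ball whose closure lies in $\mathcal X$. For small $\varepsilon$, let $h_\varepsilon$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. The weights $W$ are translation invariant. Each estimate for $h_\varepsilon$ in $\mathcal U$ is thus an average of estimates for $h$, and has norm at most $C_0$. Thm. 1 gives
$$\|h_\varepsilon\|_m^2\le h_\varepsilon(m)^2+2C_0^2/\delta^2\le C\qquad(m\in\mathcal U),$$
with $C$ independent of $m$ and $\varepsilon$.

At each $m\in\mathcal U$, the derivatives of $h_\varepsilon$ are therefore those of an element of $\mathcal H$ of norm at most $\sqrt C$. It follows that $|\partial^\alpha h_\varepsilon|\le C_2^{|\alpha|+1}\sqrt{\alpha!}$ throughout $\mathcal U$, for some constant $C_2$. So $h_\varepsilon$ is analytic on $\mathcal U$ and agrees there with some $f_\varepsilon\in\mathcal H$ of norm at most $\sqrt C$.

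A weak limit $f$ of the $f_\varepsilon$, as $\varepsilon\to0$, agrees with $h$ on $\mathcal U$. Since $\mathcal U$ was arbitrary, $h$ is analytic. Since $\mathcal X$ is connected, $h=f$ on all of $\mathcal X$. ∎
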